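\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}

\title{Bounding the error of neighborhood smoothing\\ by comparison with an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neighborhood smoothing estimates every row of the edge probability matrix of a network with mean squared error of order $(n^{-1}\log n)^{1/2}$ when the graphon is piecewise Lipschitz. This theorem of Zhang, Levina and Zhu has been proved by analyzing the bias and the noise of an average over neighbors that are themselves selected from the data. Here we give a shorter proof that needs neither analysis. One deterministic inequality shows that the estimator is close to the average over the true latent neighbors, and that average is controlled by Hoeffding's inequality. The proof applies to the original estimator under the original assumptions, and it gives explicit constants.
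\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in network analysis, such as denoising and predicting links, start from an estimate of the probability that two nodes are connected. In the graphon model, the $n$ nodes carry unobserved independent Uniform$[0,1]$ variables $\xi=(\xi_1,\ldots,\xi_n)$, and
\[
P_{ij}=f(\xi_i,\xi_j)
\]
for an unknown symmetric measurable function $f:[0,1]^2\to[0,1]$. Given $\xi$, the entries $A_{ij}=A_{ji}$ $(i\leq j)$ of the adjacency matrix are independent Bernoulli$(P_{ij})$ variables. The problem is to estimate $P$ from $A$.

\citet{zlz} proposed to estimate row $i$ of $P$ by averaging those rows of $A$ that resemble row $i$. Their main result, Theorem 1 of their paper, bounds the mean squared error of all rows simultaneously by a multiple of $(n^{-1}\log n)^{1/2}$. Its proof splits the error into bias and noise, and each part presents an obstacle. For the bias, one must show that every selected node has nearly the same row of $P$ as node $i$. The distance between two such rows involves diagonal entries of $P^2$, which $A^2$ does not estimate, so two auxiliary nodes are substituted to move these entries off the diagonal. For the noise, the selected set depends on the edges being averaged, so the squared noise is expanded and a further uniform concentration bound is proved for products of pairs of errors.

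The same scheme appears in later work. The substitution argument is used by Zeleneev (arXiv:2602.06885) for more general latent variable models and by He et al.\ (arXiv:2601.20219) for multi-layer networks. Both steps appear in Lemmas 6 and 7 of Aalipur \& Qin (arXiv:2601.16427) for directed block models. Zhao et al.\ (arXiv:1908.01823) and Lee et al.\ (arXiv:2605.06862) extended the error bound to networks observed over time. Another approach, taken by \citet{ebw} and by Aalipur \& Kilby (arXiv:2602.02319), restores independence by leaving node $j$ out when choosing the neighbors used for $P_{ij}$. This changes the estimator, and the bias still has to be treated separately.

In this paper, we prove the theorem without meeting either obstacle. The main observation is that any two large sets of nodes that resemble node $i$ have nearly the same average row of $A$. This is a fact about arbitrary matrices with entries in $[0,1]$, and it follows by expanding one square. It allows us to exchange the selected neighborhood for the set of true latent neighbors, which depends on $\xi$ alone. We never need to know which nodes were selected, or anything about their rows of $P$.

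From \citet{zlz} we keep the observation that latent neighbors are numerous and resemble node $i$, and therefore bound the selection threshold; we prove it again below. Bounding a quadratic form through the largest entry of its matrix and the $\ell_1$ norm of its argument is a standard device in $\ell_1$-constrained regression; see \citet{gr}. The principle that averaging is justified over sets that are small in a distance built from $A^2$ has a precedent in the work of \citet{ls} on weak regularity partitions. We are not aware of an earlier analysis of neighborhood smoothing by the comparison given here. The only outside result that we use is the inequality of \citet{hoeffding}.

\section{The oracle comparison and the resulting error rate}\label{sec:main}

\subsection{The neighborhood smoothing estimator}

Throughout, $n\geq3$. For $x,y\in\mathbb{R}^n$ we use the normalized inner product $\langle x,y\rangle=n^{-1}\sum_jx_jy_j$ and the norm $\|x\|=\langle x,x\rangle^{1/2}$. Row $a$ of a matrix $M$ is written $M_a$, and $\bar M_S=|S|^{-1}\sum_{a\in S}M_a$ is the average row over a set of nodes $S$.

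The dissimilarity of two distinct nodes $i$ and $a$ is
\begin{equation}\label{eq:D}
D(i,a)=\max_{k\neq i,a}\left|\langle A_a-A_i,A_k\rangle\right| ,
\end{equation}
which is $\tilde d^2(i,a)$ in the notation of \citet{zlz}. Given a bandwidth $h\in(0,1)$, let $q_i(h)$ be the sample $h$-quantile of the $n-1$ values $D(i,a)$, that is, the $m$th smallest of them, where $m=\lceil h(n-1)\rceil$. The estimator $\tilde P$ has rows
\begin{equation}\label{eq:est}
\tilde P_i=\bar A_{\calN_i},\qquad \calN_i=\{a\neq i: D(i,a)\leq q_i(h)\} .
\end{equation}
Thus $|\calN_i|\geq m$. Ties may make $\calN_i$ larger, and they need no special treatment.

\subsection{Comparison with an oracle neighborhood}

An oracle who knew $\xi$ would average over a set $T$ of nodes whose latent positions are near $\xi_i$. The difference $\bar A_{\calN_i}-\bar A_T$ is a linear combination of rows $A_b$. Its coefficients sum to zero, so it is also a linear combination of the differences $A_a-A_i$. The inner product of these two expressions is its squared norm, and every term with $a\neq b$ is one of those controlled by \eqref{eq:D}. This gives the following inequality.

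\begin{proposition}\label{prop:compare}
Let $A$ be any $n\times n$ matrix with entries in $[0,1]$. For every node $i$ and every set $T$ of at least $m$ nodes with $i\notin T$,
\[
\|\tilde P_i-\bar A_T\|^2\leq 4\max_{t\in T}D(i,t)+\frac{2}{m} .
\]
\end{proposition}

The selected set $\calN_i$ does not appear on the right side. It remains only to check that the oracle's set is large, that its members have small dissimilarity from $i$, and that its average row is close to $P_i$.

\subsection{Consistency in the $(2,\infty)$ norm}

The smoothness assumption is as follows.

\begin{definition}[Piecewise Lipschitz graphons]\label{def:class}
For $\delta,L>0$, a graphon $f$ belongs to $\calF_{\delta;L}$ if $[0,1]$ can be partitioned into intervals of length at least $\delta$, called pieces, such that $|f(u,v)-f(u',v)|\leq L|u-u'|$ for all $v\in[0,1]$ whenever $u$ and $u'$ lie in the same piece.
\end{definition}

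Every graphon satisfying Definition 2 of \citet{zlz} has this property. The loss is the largest row error,
\[
d_{2,\infty}(\tilde P,P)=\max_i\|\tilde P_i-P_i\| ,
\]
and we write $r_n=(n^{-1}\log n)^{1/2}$.

\begin{theorem}\label{thm:main}
Fix $L>0$, $C\in(0,1]$ and any $C_2>0$, and put
\[
\kappa=(C_2+4)^{1/2},\qquad C_1=(30L+51)\kappa+12/C .
\]
For all $n\geq3$ and $\delta\geq2\kappa r_n$, the estimator \eqref{eq:est} with $h=Cr_n$ satisfies
\[
\sup_{f\in\calF_{\delta;L}}\pr\left\{d_{2,\infty}(\tilde P,P)^2\geq C_1\left(\frac{\log n}{n}\right)^{1/2}\right\}\leq n^{-C_2}.
\]
\end{theorem}

This contains Theorem 1 of \citet{zlz}, which asserts the same inequality for some positive constants when $\delta/r_n\to\infty$. Under that assumption, $\delta\geq2\kappa r_n$ for all but finitely many $n$, and the exceptions are covered by increasing $C_1$, since the loss is at most $1$.

The symmetrized estimator $\hat P=(\tilde P+\tilde P^T)/2$ satisfies $\|\hat P-P\|_F\leq\|\tilde P-P\|_F\leq n\,d_{2,\infty}(\tilde P,P)$, where $\|\cdot\|_F$ is the usual Frobenius norm. We therefore recover their mean squared error bound as well.

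\begin{corollary}
In the setting of Theorem \ref{thm:main}, for every $f\in\calF_{\delta;L}$, both $n^{-2}\|\tilde P-P\|_F^2$ and $n^{-2}\|\hat P-P\|_F^2$ are smaller than $C_1r_n$ with probability at least $1-n^{-C_2}$.
\end{corollary}

\section{Discussion}

The proof separates selection from randomness. Selection is handled entirely by Proposition \ref{prop:compare}, which assumes no model. Randomness enters through the three bounds \eqref{eq:size}--\eqref{eq:oracle} below, none of which involves $\calN_i$ or $h$. As a result, the final bound \eqref{eq:final} holds on a single event for all $m\leq\kappa(n-1)r_n$. The rate $r_n$ is thus retained if $m$ is chosen from the data, even separately for each node, anywhere between $1/r_n$ and $\kappa(n-1)r_n$. The argument does not identify the selected nodes or bound their individual rows of $P$, and we have not tried to optimize the constants.

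\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:compare}]
Let $q=\max_{t\in T}D(i,t)$. Since $|T|\geq m$, we have $q_i(h)\leq q$, and so $D(i,a)\leq q$ for every $a\in\calN_i\cup T$. For these $a$, put
\[
v_a=\frac{1(a\in\calN_i)}{|\calN_i|}-\frac{1(a\in T)}{|T|} .
\]
Then $\sum_av_a=0$, $\sum_a|v_a|\leq2$ and $\sum_av_a^2\leq|\calN_i|^{-1}+|T|^{-1}\leq2/m$. In particular,
\[
\tilde P_i-\bar A_T=\sum_bv_bA_b=\sum_av_a(A_a-A_i).
\]
Since $i\notin\calN_i\cup T$, definition \eqref{eq:D} gives $|\langle A_a-A_i,A_b\rangle|\leq q$ when $a\neq b$. When $a=b$, this quantity is at most $1$. Hence
\[
\|\tilde P_i-\bar A_T\|^2=\sum_{a,b}v_av_b\langle A_a-A_i,A_b\rangle
\leq q\Big(\sum_a|v_a|\Big)^2+\sum_av_a^2\leq4q+\frac2m . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\epsilon=\kappa r_n$, and define the oracle neighborhood
\[
T_i=\{t\neq i:\ \xi_t\text{ lies in the same piece as }\xi_i,\ |\xi_t-\xi_i|\leq2\epsilon\}.
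\]
We claim that, with probability at least $1-n^{-C_2}$,
\begin{align}
|T_i|&\geq(n-1)\epsilon &&\text{for all } i, \label{eq:size}\\
|\langle A_t-P_t,A_k\rangle|&\leq2\epsilon &&\text{for all } t\neq k, \label{eq:inner}\\
\Big||T_i|^{-1}\sum_{t\in T_i}(A_{tj}-P_{tj})\Big|&\leq\epsilon^{1/2} &&\text{for all } i,j. \label{eq:oracle}
\end{align}
Hoeffding's inequality states that a sum $X$ of $s$ independent random variables with values in $[0,1]$ satisfies $\pr\{|X-E(X)|\geq sx\}\leq2\exp(-2sx^2)$ for all $x>0$. We apply it once for each bound.

For \eqref{eq:size}, condition on $\xi_i$ and take $X=|T_i|$, $s=n-1$ and $x=\epsilon$. The mean of $X$ is at least $2(n-1)\epsilon$, because the piece containing $\xi_i$ has length at least $2\epsilon$.

For \eqref{eq:inner}, condition on $\xi$ and the row $A_k$, and take $X=\sum_{j\neq k}A_{tj}A_{kj}$, $s=n-1$ and $x=\epsilon$. The entries $A_{tj}$ $(j\neq k)$ do not involve node $k$, so they remain independent with means $P_{tj}$. The omitted term $j=k$ changes the inner product by at most $1/n\leq\epsilon$.

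For \eqref{eq:oracle}, condition on a value of $\xi$ satisfying \eqref{eq:size}, which fixes $T_i$, and take $X=\sum_{t\in T_i}A_{tj}$, $s=|T_i|$ and $x=\epsilon^{1/2}$.

In each case $2sx^2\geq2(n-1)\epsilon^2\geq n\epsilon^2=(C_2+4)\log n$. There are $n+n(n-1)+n^2=2n^2$ inequalities, so the probability that any of them fails is at most $4n^{-C_2-2}\leq n^{-C_2}$. This proves the claim.

Now suppose that \eqref{eq:size}--\eqref{eq:oracle} hold, and fix $i$. For $t\in T_i$, Definition \ref{def:class} gives $|P_{tj}-P_{ij}|\leq\min(1,2L\epsilon)$ for all $j$. Therefore $\|\bar P_{T_i}-P_i\|^2\leq2L\epsilon$ and, by \eqref{eq:inner},
\[
D(i,t)\leq\max_{k\neq i,t}|\langle P_t-P_i,A_k\rangle|+4\epsilon\leq(2L+4)\epsilon\qquad(t\in T_i).
\]
Since $(n-1)r_n\geq1$ and $\kappa\geq2$, we also have $m\leq(n-1)r_n+1\leq(n-1)\epsilon\leq|T_i|$. Proposition \ref{prop:compare} thus applies with $T=T_i$, and together with \eqref{eq:oracle} it gives
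\begin{align}
\|\tilde P_i-P_i\|^2
&\leq3\left(\|\tilde P_i-\bar A_{T_i}\|^2+\|\bar A_{T_i}-\bar P_{T_i}\|^2+\|\bar P_{T_i}-P_i\|^2\right)\nonumber\\
&\leq3\left\{4(2L+4)\epsilon+2/m+\epsilon+2L\epsilon\right\}=(30L+51)\epsilon+6/m . \label{eq:final}
\end{align}
Finally, $m\geq Cnr_n/2$ and $nr_n^2=\log n>1$, so $6/m<12r_n/C$. Hence $\|\tilde P_i-P_i\|^2<C_1r_n$ for every $i$.
\end{proof}

\begin{thebibliography}{5}

\bibitem[Eldridge et~al.(2016)]{ebw}
\textsc{Eldridge, J.}, \textsc{Belkin, M.} \& \textsc{Wang, Y.} (2016).
Graphons, mergeons, and so on!
In \textit{Advances in Neural Information Processing Systems 29}. arXiv:1607.01718.

\bibitem[Greenshtein \& Ritov(2004)]{gr}
\textsc{Greenshtein, E.} \& \textsc{Ritov, Y.} (2004).
Persistence in high-dimensional linear predictor selection and the virtue of overparametrization.
\textit{Bernoulli} \textbf{10}, 971--988.

\bibitem[Hoeffding(1963)]{hoeffding}
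\textsc{Hoeffding, W.} (1963).
Probability inequalities for sums of bounded random variables.
\textit{Journal of the American Statistical Association} \textbf{58}, 13--30.

\bibitem[Lov\'asz \& Szegedy(2007)]{ls}
\textsc{Lov\'asz, L.} \& \textsc{Szegedy, B.} (2007).
Szemer\'edi's lemma for the analyst.
\textit{Geometric and Functional Analysis} \textbf{17}, 252--270.

\bibitem[Zhang et~al.(2017)]{zlz}
\textsc{Zhang, Y.}, \textsc{Levina, E.} \& \textsc{Zhu, J.} (2017).
Estimating network edge probabilities by neighbourhood smoothing.
\textit{Biometrika} \textbf{104}, 771--783. arXiv:1509.08588.

\end{thebibliography}

\end{document}
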